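\documentclass[12pt]{amsart}
\usepackage{times,amssymb}
\usepackage{hyperref}

\parskip=\smallskipamount

\newtheorem*{Thm*}{Theorem}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}

\theoremstyle{definition}
\newtheorem{Defn}[Thm]{Definition}
\newtheorem{Remark}[Thm]{Remark}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\eps}{\varepsilon}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\mf}[1]{\mathbb{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbf{#1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Holes in the set of products]{The set of products of exponentials \\ can have infinitely many holes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For two matrices $A$ and $B$, let $\mc{S}$ be the closure of the set of products of $n$ factors $e^{A/n}$ and $n$ factors $e^{B/n}$, taken over all orders and all $n$. Anshelevich and Pritchett observed that $\mc{S}$ is compact and connected, and left its description open. We construct large upper triangular complex matrices for which $\mc{S}$ retracts onto the Hawaiian earring, and others for which $\mc{S}$ has uncountable singular homology in every positive degree. The proof finds two distant families of paths with equal products, and shows that there are no other coincidences between their neighborhoods.
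\end{abstract}

\maketitle

\section{Introduction.}

A product of matrices depends on the order of its factors. Given complex square matrices $A$ and $B$, there are $\binom{2n}{n}$ orders in which to multiply $n$ copies of $e^{A/n}$ and $n$ copies of $e^{B/n}$. Nearly all of them give nearly the same answer.

\begin{Thm*}[Anshelevich and Pritchett \cite{AP}]
As $n \to \infty$, the fraction of the orders whose product lies within $\sqrt{(\ln n)/n}$ of $e^{A+B}$ tends to $1$.
\end{Thm*}

See \cite{AN} for an extension to triangular arrays. This article is about the set filled out by all the orders, including the exceptional ones.

\begin{Defn}
Let $\mc{S}_n(A,B)$ be the finite set of these products, and let $\mc{S} = \mc{S}(A,B)$ be the closure of $\bigcup_n \mc{S}_n(A,B)$.
\end{Defn}

The set $\mc{S}$ was introduced in the appendix of \cite{AP}. It is noted there that $\mc{S}$ is compact and connected, and that the determinant is constant on it. In some examples $\mc{S}$ is a curve, and a general description is left open. One might hope that ``connected'' could be improved to a statement of finiteness, for instance that $\mc{S}$ has the homotopy type of a finite complex, or at least a finitely generated fundamental group. We show that both statements are false.

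\begin{Defn}
Let $K$ be a nonempty finite simplicial complex. Let $Q$ be the space obtained from $K \times [-1,1]$ by collapsing $K \times \set{-1,1}$ to a single point $*$. The \emph{earring} $\mf{E}(K)$ is the subspace of $Q^{\mf{N}}$ consisting of the sequences with at most one term different from $*$.
\end{Defn}

Thus $\mf{E}(K)$ consists of infinitely many copies of $Q$ which share one point and shrink to it. If $K$ is a point, then $Q$ is a circle and $\mf{E}(K)$ is the Hawaiian earring.

\begin{Thm}
\label{Thm:Main}
For every nonempty finite simplicial complex $K$, there are upper triangular complex matrices $A$ and $B$, of a size depending on $K$, such that $\mc{S}(A,B)$ retracts onto a subset homeomorphic to $\mf{E}(K)$.
\end{Thm}

\begin{Cor}
\label{Cor:Homology}
There is a single pair $A, B$ for which the singular homology group $H_q(\mc{S}; \mf{Q})$ is uncountable for every $q \geq 1$. This set $\mc{S}$ is not locally contractible, and is not homotopy equivalent to any CW complex.
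\end{Cor}

The set $\mc{S}$ is a continuous image of a convex set of paths, so holes can only come from different paths having equal products. We will arrange for an infinite family of products to commute with one exponential of $B$. This exponential can then be placed either first or last, and the two resulting families of paths are glued together in $\mc{S}$. The main difficulty is to show that their neighborhoods are glued nowhere else.

\begin{Remark}
In the language of control theory, $\mc{S}$ is a reachable set in a matrix group, with the total time of each generator prescribed. Holes have been observed in the reachable sets of the Dubins car \cite{PPF}. Optimal controls with infinitely many switchings go back to Fuller \cite{Fuller}, and {\L}ojasiewicz and Sussmann \cite{LS} found reachable sets which are not subanalytic. We know of no earlier example of a set $\mc{S}(A,B)$ with infinitely generated homology.
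\end{Remark}

\section{Paths and staircases.}

As in \cite{AP}, we record an order by a lattice path, with a horizontal step for $A$ and a vertical step for $B$. It is convenient to stretch the unit square to the rectangle
\[
-\pi \leq t \leq \pi, \qquad -\frac{\pi}{2} \leq L \leq \frac{5\pi}{2}.
\]

\begin{Defn}
A \emph{path} is a continuous curve from the lower left to the upper right corner of this rectangle, along which $t$ and $L$ are non-decreasing. We parametrize paths by $t + L$, and denote by $\mc{L}$ the space of paths with the uniform metric.
\end{Defn}

The space $\mc{L}$ is compact, and lattice paths are dense in it. A path is the graph of a non-decreasing function $L(t)$, with vertical segments added at the jumps and at $t = \pm\pi$. Convergence of paths is the same as $L^1$ convergence of these functions. All integrals with respect to $dL$ are line integrals, and so include the vertical segments.

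For a path or a piece of a path $\gamma$, let $F(\gamma)$ be the final value of the solution of
\[
dX = X (A \, dt + B \, dL)
\]
which starts at the identity. For a lattice path, this is the corresponding product for the pair $(2\pi A, 3\pi B)$. Expansion in iterated integrals shows that $F$ is continuous on $\mc{L}$ (compare Section 3 of \cite{AP}). Therefore
\begin{equation}
\label{Eq:S}
\mc{S}(2\pi A, 3\pi B) = F(\mc{L}).
\end{equation}

Along any path, define
\[
\theta = L - t, \qquad
\zeta(t) = -i e^{it} \int_{-\pi}^t e^{i (L(s) - 2s)} \,ds, \qquad
v = \zeta e^{-i\theta},
\]
and put $J = \abs{v}^2 - \re v$. Differentiation gives
\begin{equation}
\label{Eq:Derivatives}
\zeta' = i(\zeta - e^{i\theta}), \qquad
dv = i(2v - 1)\,dt - i v \,dL, \qquad
(\arg \zeta)' = \frac{J}{\abs{v}^2},
\end{equation}
the last where $\zeta \neq 0$.

\begin{Defn}
Let $\Lambda$ be a closed subset of $[-\pi/2, \pi/2]$ containing both endpoints. Its \emph{staircase} $L_\Lambda$ sends $t \in [-\pi,\pi]$ to the nearest point of $\Lambda$. A \emph{gap} is a bounded component of $\mf{R} \setminus \Lambda$.
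\end{Defn}

Both $L_\Lambda$ and $L_\Lambda + 2\pi$ are paths. The first ends with a vertical segment of length $2\pi$, and the second begins with one.

\begin{Lemma}
\label{Lemma:Staircase}
\
\begin{enumerate}
\item[(a)]
On the paths $L_\Lambda$ and $L_\Lambda + 2\pi$, we have $\zeta(t) = \cos \dist(t, \Lambda)$, and $J = 0$ for almost every $t$. On the vertical segment belonging to a gap $(\alpha, \beta)$,
\[
t = \frac{\alpha + \beta}{2}, \qquad \abs{v}^2 = \cos^2 \frac{\beta - \alpha}{2}, \qquad \int \re v \,dL = \sin(\beta - \alpha).
\]
\item[(b)]
Suppose that $L(t) = -\pi/2$ for $t$ near $-\pi$, and $L(t) = \pi/2$ for $t$ near $\pi$. If $\abs{\theta} < \pi/2$ and $\zeta = \cos\theta$ for almost every $t$, then $L$ is a staircase.
\end{enumerate}
\end{Lemma}

\begin{proof}
For (a), the function $\cos \dist(t,\Lambda)$ is Lipschitz and vanishes at $-\pi$. Almost everywhere, it equals $\cos\theta$ and has derivative $\sin\theta = i(\cos\theta - e^{i\theta})$. So it equals $\zeta$, by \eqref{Eq:Derivatives}. On the vertical segment, $\zeta$ is constant and $\theta$ runs from $-(\beta-\alpha)/2$ to $(\beta-\alpha)/2$. The formulas follow.

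For (b), $\abs{\theta}$ agrees almost everywhere with the continuous function $\arccos \zeta$. Let $\Lambda$ be its zero set. Since $\theta$ has no downward jumps, on a component of $(-\pi,\pi) \setminus \Lambda$ it changes sign at most once, and only from negative to positive. Where the sign is constant, $\theta$ is locally Lipschitz, and $\sin\theta = \zeta' = -\theta' \sin\theta$. Hence $L$ is constant there. It follows that the first component ends at $-\pi/2$, and the last one begins at $\pi/2$. On any other component $(\alpha,\beta)$, first $L = \alpha$ and then $L = \beta$. The jump is at the midpoint, because $\arccos\zeta$ is continuous.
\end{proof}

Now fix the complex $K$, with vertices $1, \ldots, \kappa$. Let $m = 2^\kappa - 1$ and $h = \pi/(4m+2)$. We call the points $a_k = 2kh$, $0 \leq k \leq m$, the \emph{nodes}. Let $b = (b_0, \ldots, b_m)$, where $b_0 = 0$ and $b_k = (2k-1)h$ for $k \geq 1$. Finally, let
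\[
e_j = -2\arctan 3^{-j},
\]
so that $e_0 = -\pi/2$ and $e_\infty = 0$.

Call $x = (x_0, \ldots, x_m)$ \emph{admissible} if $x_0 = e_j$ for some $1 \leq j \leq \infty$, and $\abs{x_k - b_k} < h/100$ for $k \geq 1$. For such $x$, put
\[
\Lambda_x = \set{e_l : 0 \leq l \leq j} \cup \set{a_0, x_1, a_1, \ldots, x_m, a_m, \pi/2}.
\]
Write $L_x$ for its staircase, $\gamma_x^-$ for the path $L_x$, and $\gamma_x^+$ for the path $L_x + 2\pi$. These depend continuously on $x$.

By a \emph{polynomial} $p(t,y)$ we mean a real function which is a trigonometric polynomial in $t$ and an ordinary polynomial in $y$. Along a path we always evaluate it at $y = \abs{v}^2$, and we write
\[
I_p(\gamma) = \int_\gamma p \, \re v \,dL.
\]
The value of $p$ \emph{at a gap} is its value on the segment in Lemma~\ref{Lemma:Staircase}(a). Define
\[
W = 1 - y - \tfrac{1}{4}\sin^2 t, \qquad R_k = y - \cos^2(t - a_k), \qquad P = W \prod_{k=0}^m R_k.
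\]
At a gap $(\alpha, \beta)$,
\[
W = \sin^2 \frac{\beta - \alpha}{2} - \frac{1}{4} \sin^2 \frac{\alpha + \beta}{2}, \qquad
R_k = \sin(\alpha - a_k) \sin(\beta - a_k).
\]
So $P$ vanishes at a gap if and only if one endpoint is a node, or one of $\tan(\alpha/2)$, $\tan(\beta/2)$ is three times the other. We call such gaps \emph{allowed}. Every gap of $\Lambda_x$ is allowed. Note also that $P(\pm\pi, 0) \neq 0$, and that $P(t,1)$ has isolated zeros.

\begin{Lemma}
\label{Lemma:Readout}
For $0 \leq k \leq m$, there are an open interval $V_k \ni b_k$ and a homeomorphism $u_k$ from $V_k$ onto an open interval, with $u_k(b_k) = 0$, such that the following holds. For any real polynomials $g_0, \ldots, g_m$ in one variable without constant terms, there is a polynomial $p$ with
\[
I_p(\gamma_x^\pm) = \sum_{k=0}^m g_k(u_k(x_k))
\]
for all admissible $x \in V_0 \times \cdots \times V_m$.
\end{Lemma}

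\begin{proof}
Put $x_{m+1} = \pi/2$. The polynomial $P_k = P/R_k$ vanishes at every gap of $\Lambda_x$ other than $(x_k, a_k)$ and $(a_k, x_{k+1})$. Since $P_k$ has period $\pi$ in $t$,
\[
\omega_k(s) = P_k\Bigl(\frac{s + a_k}{2}, \cos^2 \frac{s - a_k}{2}\Bigr) \sin(s - a_k)
\]
is a trigonometric polynomial. It is not identically zero, by the formulas for $W$ and $R_l$ at a gap. If $q$ is a trigonometric polynomial and $p = q(2t - a_k) P_k$, then Lemma~\ref{Lemma:Staircase}(a) gives
\[
I_p(\gamma_x^\pm) = (q\omega_k)(x_{k+1}) - (q\omega_k)(x_k).
\]
This includes the case $k = 0$, $x_0 = 0$, since $\omega_0(0) = 0$.

Let $\omega(s) = \cos s \prod_k \omega_k(s)$, and let $\Gamma$ be a trigonometric polynomial divisible by $\omega$. Each difference $\Gamma(x_{k+1}) - \Gamma(x_k)$ has the form $I_p(\gamma_x^\pm)$, and $\Gamma(x_{m+1}) = 0$. Hence each $\Gamma(x_k)$ has this form.

Take for $u_k(s)$ whichever of $\omega(s)\sin(s - b_k)$ and $\omega(s) \sin^2(s - b_k)$ vanishes to odd order at $b_k$. It is strictly monotone near $b_k$, and $g_k \circ u_k$ is divisible by $\omega$.
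\end{proof}

We take each $V_k$ within $h/100$ of $b_k$, and abbreviate $u_k(x_k)$ to $u_k$. Consider the following equations.
\begin{itemize}
\item
$u_{\kappa+1}, \ldots, u_m$ are the sums of two or more of $u_1, \ldots, u_\kappa$, listed in a fixed order.
\item
$u_1^2 + \cdots + u_\kappa^2 = u_0^2$.
\item
$\prod_{k \in \sigma} u_k = 0$ for each nonempty set of vertices $\sigma$ which is not a face of $K$.
\end{itemize}
By polarization, the products in the last group are linear combinations of powers of the sums $u_1, \ldots, u_m$. So by Lemma~\ref{Lemma:Readout}, the system is equivalent to finitely many equations
\begin{equation}
\label{Eq:System}
I_{p_l}(\gamma_x^\pm) = 0.
\end{equation}

Let $\Phi_j$ be the set of its admissible solutions in $\prod V_k$ with $x_0 = e_j$. Then $\Phi_\infty = \set{b}$. Fix a large $j_0$. For $j_0 \leq j < \infty$, the number $u_0$ is small and nonzero, so every real solution $(u_1, \ldots, u_m)$ comes from a point of $\Phi_j$. Realizing $K$ in the standard simplex of $\mf{R}^\kappa$, we get a map
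\begin{equation}
\label{Eq:Projection}
\Phi_j \to K, \qquad x \mapsto (u_1^2/u_0^2, \ldots, u_\kappa^2/u_0^2).
\end{equation}
It has a continuous section $y \mapsto x(j,y)$, given by $u_k = \abs{u_0}\sqrt{y_k}$. The sets $\Phi_j$ are compact and shrink to $b$. Hence
\[
\Phi = \bigcup_{j_0 \leq j \leq \infty} \Phi_j
\]
is compact.

\begin{Lemma}
\label{Lemma:Isolated}
Suppose that $\Lambda$ contains no interval, all its gaps are allowed, and $I_{p_l}(L_\Lambda) = 0$ for all $l$. If $\Lambda$ is close enough in the Hausdorff metric to the family $\set{\Lambda_x : x \in \Phi}$, then it belongs to this family.
\end{Lemma}

\begin{proof}
Let $\Lambda$ be close to $\Lambda_x$. Each of the $2m+1$ gaps of $\Lambda_x$ in $[0,\pi/2]$ is close to a gap $(\alpha,\beta)$ of $\Lambda$. For the first of these, $\tan(\alpha/2)/\tan(\beta/2)$ is close to $0$. For the others it lies between $0.35$ and $1$, because $s \leq \tan s \leq 4s/\pi$ on $[0,\pi/4]$. So each has a node as an endpoint, necessarily the same node as for $\Lambda_x$.

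Thus $\Lambda \cap [0,\pi/2]$ consists of the nodes and of small clusters near $x_1, \ldots, x_m$ and $\pi/2$. Short allowed gaps occur only near the nodes, and $\Lambda$ contains no interval. Hence each cluster is a single point. For the same reason, each negative point of $\Lambda$ is the left endpoint of a gap. The point following $e_l$ must be $e_{l+1}$ or $0$.

Therefore $\Lambda = \Lambda_{x'}$ for some $x'$. By closeness, $x' \in \prod V_k$ and $x_0' \geq e_{j_0}$. Now \eqref{Eq:System} shows that $x' \in \Phi$.
\end{proof}

\begin{Remark}
In the next section we confine a path to an algebraic set by means of an integral of a square. This device is familiar from the theory of finite forcibility, and was applied to words in \cite{HKP}. See \cite{Kenyon} for the related feasible regions of subword densities.

By itself, the device cannot produce holes. All subword densities up to a given length are recorded by a pair $A, B$ supported on the first block superdiagonal, and for such a pair $\mc{S}$ is contractible. Indeed, multiply the $k$th block superdiagonal of $X \in \mc{S}$ by $s^k$, and multiply the result by $e^{(1-s)(A+B)}$. This amounts to shrinking the path by the factor $s \in [0,1]$ and finishing along the diagonal.
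\end{Remark}

\section{Integral estimates.}

Put $H = (1 + \cos t)^3 P^2$. A \emph{state} is a tuple $(\hat t, v, z, (\xi_l))$, where $\hat t$ is a clock taken modulo $2\pi$, $v$ is complex, and the other entries are real. A piece of a path acts on states through the equations
\begin{equation}
\label{Eq:State}
\begin{aligned}
d\hat t & = dt, & dv & = i(2v-1)\,dt - iv\,dL, \\
d\xi_l & = p_l(\hat t, \abs{v}^2) \re v \,dL, \qquad & dz & = J^2\,dt + H(\hat t, \abs{v}^2) \re v \,dL.
\end{aligned}
\end{equation}
The \emph{base state} $o$ has $\hat t = -\pi$ and all other entries zero. When a whole path acts on $o$, we have $\hat t = t$, and $v$ is the function defined earlier. The \emph{cost} of a state is $z + \abs{v}^2 + \sum_l \xi_l^2$.

Let $\eta_x$ be the path $\gamma_x^-$ without its final vertical segment of length $2\pi$. Up to translation, it is also $\gamma_x^+$ without its initial vertical segment.

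\begin{Lemma}
\label{Lemma:Return}
\
\begin{enumerate}
\item[(a)]
Every vertical segment fixes $o$. A vertical segment of length $2\pi$ fixes every state.
\item[(b)]
For $x \in \Phi$, the piece $\eta_x$ fixes $o$. It preserves the entries $\hat t$ and $\abs{v}$ of every state.
\end{enumerate}
\end{Lemma}

\begin{proof}
Vertical motion rotates $v$ about $0$, and $\re v$ has mean zero over a full turn. This proves (a). The first claim of (b) follows from Lemma~\ref{Lemma:Staircase}(a) and \eqref{Eq:System}, since all gaps of $\Lambda_x$ are allowed. The piece $\eta_x$ has width $2\pi$, and acts on $v$ by an isometry of the plane. We have just seen that this isometry fixes $0$.
\end{proof}

Given a path and a time $t$, let the part of the path after time $t$ act on $o$, and denote the final cost by $Z_t$. By Lemma~\ref{Lemma:Return}(a), it does not matter at which point of a vertical segment we start. Put $Z = Z_{-\pi}$, and note that $Z_\pi = 0$.

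A piece of width $s$ keeps $\abs{v} \leq s$ when it acts on $o$, and so moves $o$ by $O(s)$. By Gronwall's inequality, there is a constant $C_0$ such that on every path
\begin{equation}
\label{Eq:Lipschitz}
\abs{Z_t - Z_{t'}} \leq C_0 \abs{t - t'}.
\end{equation}

For a positive integer $\nu$, put
\[
f = Z_t - 2(C_0 + 1)\sin t, \qquad
\rho = \Bigl(\frac{1 - \cos t}{2}\Bigr)^\nu P^2 \cos^2 L,
\]
and define
\[
\Psi(\gamma) = \int_\gamma f \rho \,dL, \qquad
\Omega(\gamma) = \int_\gamma (1 + \cos t)^3 \im\zeta \, \re v \,dL.
\]
Near the paths $\gamma_x^\pm$, the measure $\rho\,dL$ is concentrated near the long vertical segment. So $\Psi$ picks up the cost of the whole path if that segment comes first, and does not if it comes last. The next proposition makes this precise.

\begin{Prop}
\label{Prop:Neck}
For a suitable $\nu$, the families $\set{\gamma_x^- : x \in \Phi}$ and $\set{\gamma_x^+ : x \in \Phi}$ have disjoint compact neighborhoods $U^-$ and $U^+$ in $\mc{L}$ with the following property. If $\gamma^- \in U^-$ and $\gamma^+ \in U^+$ have the same values of $Z$, $\Omega$ and $\Psi$, then each of them belongs to the corresponding family.
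\end{Prop}

\begin{proof}
Write $r = \pi - \abs{t}$. Fix $0 < \tau \leq \pi/8$ such that $P(t, \sin^2 t) \neq 0$ for $r \leq 2\tau$. We divide a path into the \emph{middle}, where $r \geq \tau$, and two \emph{ends}. The right end of $\gamma^-$ and the left end of $\gamma^+$ are called \emph{steep}. The other two ends are called \emph{flat}.

Below, $c$ and $C$ denote positive constants independent of the paths. They do not depend on $\nu$ until $\nu$ has been chosen, and they remain valid when $U^\pm$ are shrunk. By Lemma~\ref{Lemma:Staircase}(a), we may take $U^\pm$ so small that
\begin{itemize}
\item
in the middle, $\re\zeta \geq c$ and $\re v \geq c$, and $L$ rises by at least $1$;
\item
in the middle, $\abs{\theta} < \pi/2$ on $\gamma^-$ and $\abs{\theta - 2\pi} < \pi/2$ on $\gamma^+$;
\item
$P^2 \geq c$ on the ends;
\item
for $0 < s < 2\tau$, the non-decreasing functions
\[
\lambda^-(s) = L^-(-\pi + s) + \frac{\pi}{2}, \qquad \lambda^+(s) = \frac{5\pi}{2} - L^+(\pi - s)
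\]
take values in $[0, \pi/8]$.
\end{itemize}

Replacing $\re v$ by its absolute value in the formula for $z$, define
\[
D = \int J^2\,dt + \int H \abs{\re v}\,dL + \abs{\zeta(\pi)}^2 + \sum_l I_{p_l}^2.
\]
Also put
\[
\delta = \int_{\text{steep end}} r \cos^2 L \,dL, \qquad \eps = D^- + D^+ + \delta^- + \delta^+.
\]
Both $D$ and $\int r P^2\,dL$ are continuous on $\mc{L}$ and vanish on the two families. So $\eps$ is uniformly as small as we like once $U^\pm$ are small. We will show that $\eps = 0$.

\emph{Step 1. The flat ends.} By \eqref{Eq:Derivatives} and the Cauchy--Schwarz inequality, $\arg\zeta$ varies by $O(\sqrt\eps)$ over the middle. The ends contribute $O(\eps)$ to $\Omega$, since $P^2 \geq c$ there. Therefore, on either path and for any $t_0$ in the middle,
\begin{equation}
\label{Eq:Omega}
\Omega = M \im\zeta(t_0) + O(\sqrt\eps),
\end{equation}
where
\[
M = \int_{\text{middle}} (1 + \cos t)^3 \frac{\abs{\zeta(t)}}{\abs{\zeta(t_0)}} \re v \,dL \in [c, C].
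\]
The definition of $\zeta$ gives
\[
\begin{split}
\zeta^-(-\pi + 2\tau) & = \int_0^{2\tau} e^{i(\lambda^-(s) + 2\tau - 2s)}\,ds, \\
\zeta^+(\pi - 2\tau) & = \int_0^{2\tau} e^{-i(\lambda^+(s) + 2\tau - 2s)}\,ds + e^{-2i\tau}\zeta^+(\pi).
\end{split}
\]
Let $\ell^\pm$ be the rise of $L$ over the flat end of $\gamma^\pm$, so that $\lambda^\pm(s) \geq \ell^\pm$ for $s > \tau$. The integral of $\sin(2\tau - 2s)$ over $[0,2\tau]$ is zero, and the derivative of the sine is at least $c$ on $[-\pi/4, 3\pi/8]$. Hence
\[
\im \zeta^-(-\pi + 2\tau) \geq c\ell^-, \qquad \im \zeta^+(\pi - 2\tau) \leq -c\ell^+ + \sqrt\eps.
\]
Since the two values of $\Omega$ agree, \eqref{Eq:Omega} implies $\ell^- + \ell^+ = O(\sqrt\eps)$. As $\cos L$ vanishes at the top and bottom of the rectangle, on both paths
\begin{equation}
\label{Eq:Flat}
\int_{\text{flat end}} \cos^2 L \,dL = O(\eps^{3/2}).
\end{equation}

\emph{Step 2. The cost is almost non-negative.} At a point $(t,L)$ of a left end,
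\[
v = -i \int_{-\pi}^t e^{i(L(s) - L)} e^{2i(t-s)}\,ds.
\]
If $L(s)$ is replaced by $L$, this expression has real part $\sin^2 r$. The error made is at most $\int_{-\pi}^t (L - L(s))\,ds$, which is the line integral of $r\,dL$ from the beginning of the path to our point.

Split that line integral according to whether $\abs{\cos L} \geq \chi$. By \eqref{Eq:Flat} and the definition of $\delta$, it is at most $C\eps/\chi^2 + Cr\chi$. Take $\chi$ to be a small constant multiple of the value of $r$ at our point. At a right end we argue in the same way, integrating back from $\pi$, with the additional error $\abs{\zeta(\pi)} \leq \sqrt\eps$. Thus on all ends
\[
\re v \geq c r^2 - C\eps/r^2 - \sqrt\eps.
\]
So $\re v$ can be negative only where $r \leq C\eps^{1/4}$. Since $H = O(r^6)$, the common value of $Z$ satisfies
\begin{equation}
\label{Eq:ZD}
Z = D^\pm + O(\eps^{3/2}).
\end{equation}

\emph{Step 3. Comparison of the values of $\Psi$.} Let $\mu = \pi P(\pi,0)^2 > 0$. This is the integral of $\rho\,dL$ over the initial vertical segment of $\gamma_x^+$, whatever the value of $\nu$. The function $f$ is uniformly bounded, so we can fix $\nu$ so large that in the middle
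\[
\abs{f}\rho \leq \frac{\mu}{8} H \re v.
\]
Then shrink $U^+$ so that $\int \rho\,dL \geq \mu/2$ over the steep end of $\gamma^+$.

By \eqref{Eq:Lipschitz}, we have $f \geq Z + r$ on a left end, and $f \leq -r$ on a right end. Also $\rho \geq c\cos^2 L$ on the ends. Using \eqref{Eq:Flat} and the average of the two equations \eqref{Eq:ZD}, we obtain
\[
\begin{split}
\Psi(\gamma^+) & \geq \frac{\mu}{4}(D^- + D^+) + c\delta^+ - \frac{\mu}{8}D^+ - C\eps^{3/2}, \\
\Psi(\gamma^-) & \leq -c\delta^- + \frac{\mu}{8}D^- + C\eps^{3/2}.
\end{split}
\]
The left sides are equal, so $c\eps \leq C\eps^{3/2}$. For sufficiently small $U^\pm$, this forces $\eps = 0$.

\emph{Step 4. Identification of the paths.} Consider either path, and in the case of $\gamma^+$ subtract $2\pi$ from the function $L(t)$. We now have $\zeta(\pi) = 0$ and $\ell^\pm = 0$. So $\zeta = \sin r$ on the flat end. Since $J = 0$ almost everywhere, $\arg\zeta$ is constant in the middle, and hence $\zeta > 0$ there. The equation $J = 0$ then reads $\zeta = \cos\theta$.

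Since $\delta = 0$, the function $L(t)$ is constant on the steep end. Write its value as $\pm\pi/2 + \ell$, where the sign is that of $t$ and $\ell$ is small. Where this end meets the middle, $\zeta = e^{i\ell}\sin\tau$. Thus $\ell = 0$, and Lemma~\ref{Lemma:Staircase}(b) shows that $L = L_\Lambda$ for some $\Lambda$.

Since $\int H\abs{\re v}\,dL = 0$, all gaps of $\Lambda$ are allowed. Moreover, $\Lambda$ contains no interval, because on such an interval $v = 1$ and $dL = dt$, while $P(t,1)$ has isolated zeros. All the $I_{p_l}$ vanish. Finally, the formula $\dist(t,\Lambda) = \arccos\zeta(t)$ shows that $\Lambda$ is close to some $\Lambda_x$ with $x \in \Phi$. Lemma~\ref{Lemma:Isolated} completes the proof.
\end{proof}

\section{The matrices.}

We need matrices which record $Z$, $\Omega$ and $\Psi$, but none of whose products' entries distinguish $\gamma_x^-$ from $\gamma_x^+$. We use two classical tools: Carleman's linearization by monomials, and the variation of constants formula for block triangular matrices.

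Let $T^-$ be the set of paths $(1-s)L_b + sL_x$, with $0 \leq s \leq 1$ and $x \in \Phi$. Let $T^+$ be the set obtained by adding $2\pi$ to these functions.

\begin{Prop}
\label{Prop:Matrices}
There are upper triangular complex matrices $A$ and $B$ with the following properties.
\begin{enumerate}
\item[(a)]
$F(\gamma_x^-) = F(\gamma_x^+)$ for all $x \in \Phi$. Denote the set of these matrices by $N$.
\item[(b)]
$F(U^-) \cap F(U^+) = N$.
\item[(c)]
$F^{-1}(N)$ lies in the union of the interiors of $U^-$ and $U^+$.
\item[(d)]
$F$ is injective on $T^-$, and also on $T^+$.
\end{enumerate}
\end{Prop}

\begin{proof}
We first arrange (a) and (b). Enlarge the system \eqref{Eq:State} by an entry $\hat L$, taken modulo $2\pi$, with $d\hat L = dL$. Add another entry which accumulates the integral $\Omega$, with $\zeta$ written as $v e^{i(\hat L - \hat t)}$. This last expression is constant under vertical motion, so a vertical segment of length $2\pi$ still fixes every state.

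Consider monomials in $e^{\pm i\hat t}$, $e^{\pm i \hat L}$, $v$, $\bar v$, and the accumulated integrals. Give the integrals a weight larger than the degrees of all their integrands, and give the other variables weight $1$. The horizontal or vertical derivative of a monomial is then a multiple of itself, plus monomials of smaller weight.

List the monomials up to a large weight, in order of increasing weight, as a row vector $\mb{m}_1$. Then
\[
d\mb{m}_1 = \mb{m}_1 (A_1\,dt + B_1\,dL)
\]
for upper triangular matrices $A_1, B_1$. In the same way, the original system \eqref{Eq:State} gives $\mb{m}_2$, $A_2$ and $B_2$. Denote the corresponding maps by $F_1$ and $F_2$, and put $\mb{o} = \mb{m}_2(o)$. Distinct monomials are linearly independent, so Lemma~\ref{Lemma:Return}(a) and its extension above give
\[
e^{2\pi B_1} = I, \qquad e^{2\pi B_2} = I, \qquad \mb{o} B_2 = 0.
\]

Choose the column vector $\mb{y}$ with $\rho = \mb{m}_1 \mb{y}$, and set
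\[
A = \begin{pmatrix} A_1 & 0 \\ 0 & A_2 \end{pmatrix}, \qquad
B = \begin{pmatrix} B_1 & \mb{y}\mb{o} \\ 0 & B_2 \end{pmatrix}.
\]
The diagonal blocks of $F(\gamma)$ determine $Z$ and $\Omega$. Its upper right block is
\[
\int_\gamma F_1(\gamma') \, \mb{y}\mb{o} \, F_2(\gamma'') \,dL,
\]
where $\gamma'$ and $\gamma''$ are the parts of $\gamma$ before and after the point of integration. When $\gamma''$ acts on $o$, its clock finishes at $-t$. So $f = \mb{o} F_2(\gamma'') \mb{f}$ for a fixed column vector $\mb{f}$. Multiplying the block on the left by the initial value of $\mb{m}_1$, and on the right by $\mb{f}$, we recover $\Psi$. Hence (b) will follow from (a) and Proposition~\ref{Prop:Neck}.

Property (a) says that $F(\eta_x)$ commutes with
\[
e^{2\pi B} = \begin{pmatrix} I & \tilde{\mb{y}}\mb{o} \\ 0 & I \end{pmatrix},
\qquad \tilde{\mb{y}} = \int_0^{2\pi} e^{sB_1}\mb{y}\,ds.
\]
This is the identity $F_1(\eta_x)\tilde{\mb{y}}\mb{o} = \tilde{\mb{y}}\mb{o}F_2(\eta_x)$. Now
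\[
\mb{m}_1 \tilde{\mb{y}} = \pi \Bigl(\frac{1 - \cos\hat t}{2}\Bigr)^\nu P(\hat t, \abs{v}^2)^2
\]
depends only on $\hat t$ and $\abs{v}$. So the two assertions of Lemma~\ref{Lemma:Return}(b) give $\mb{o}F_2(\eta_x) = \mb{o}$ and $F_1(\eta_x)\tilde{\mb{y}} = \tilde{\mb{y}}$. This proves (a).

To obtain (c) and (d), take the direct sum of $(A,B)$ with the $2 \times 2$ pairs
\[
(E_{12}, iE_{11}) \qquad \text{and} \qquad (ikE_{11}, E_{12}), \quad 1 \leq k \leq k_0,
\]
where $E_{11}$ and $E_{12}$ are matrix units. These are variants of the example solved in the appendix of \cite{AP}. Their products have constant diagonals, and their upper right entries are nonzero constant multiples of
\[
\int_\gamma e^{iL}\,dt \qquad \text{and} \qquad \int_\gamma e^{ikt}\,dL.
\]
These integrals agree on $\gamma_x^-$ and $\gamma_x^+$, so (a) and (b) persist.

Suppose that a path $L$ has the same integrals as $\gamma_x^-$ for all $k \geq 1$. Then the two measures $dL$ agree on the circle $\mf{R}/2\pi\mf{Z}$, so $L = L_x + s$ almost everywhere, with $0 \leq s \leq 2\pi$. Since $\int \cos L_x \,dt > 0$, the first integral gives $s \in \set{0, 2\pi}$. By compactness of $\mc{L}$ and $\Phi$, (c) therefore holds for all large $k_0$.

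For (d), it suffices to consider $T^-$ and the integrals $\int e^{ikt}\,dL$, which do not change when $2\pi$ is added. As we have just seen, all of them together separate the paths in $T^-$. We show that finitely many suffice.

A gap $(\alpha,\beta)$ contributes $\psi_k(\alpha,\beta) = (\beta - \alpha)e^{ik(\alpha+\beta)/2}$ to the $k$th integral. Let $G(s) = 2\arctan\bigl(\frac13 \tan\frac{s}{2}\bigr)$, so that $G(e_j) = e_{j+1}$, and write $G^l$ for its iterates. The negative gaps contribute
\[
\psi_k(x_0, 0) - \sum_{l=0}^\infty \psi_k\bigl(G^l(x_0), G^{l+1}(x_0)\bigr)
\]
to $\int e^{ikt}\,d(L_x - L_b)$. This is holomorphic in $x_0$ on a disc about $0$ on which $\abs{G(s)} \leq \abs{s}/2$. The disc does not depend on $k$, and it contains $e_{j_0}$ because $j_0$ was taken large. The other gaps contribute an entire function of $x_1, \ldots, x_m$.

Hence equality of the $k$th integrals for two paths in $T^-$ is a holomorphic equation in their parameters $(s,x,s',x')$, on a domain independent of $k$. On a compact subset of a domain, the common zero set of any family of holomorphic functions is that of a finite subfamily \cite[Section 5.7]{Chirka}. So (d) holds for all large $k_0$.
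\end{proof}

\section{The main result.}

Recall that a compact metric space is an \emph{absolute retract} if every continuous map into it from a closed subset of a metric space extends to the whole space. Cones over finite complexes are absolute retracts, and the property passes to countable products and to retracts \cite{Borsuk}.

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
Take the matrices of Proposition~\ref{Prop:Matrices}. By \eqref{Eq:S}, it suffices to prove the assertion for $\mc{S} = F(\mc{L})$. Let $\mc{R}$ be the image under $F$ of the complement of the interiors of $U^-$ and $U^+$. It is compact and, by (c), disjoint from $N$. Moreover,
\[
\mc{S} = F(U^-) \cup F(U^+) \cup \mc{R}.
\]

Write $\mf{E} = \mf{E}(K)$ as $\mf{E}^- \cup \mf{E}^+$, where $\mf{E}^\pm$ consists of the points $(y,s)$ with $\pm s \geq 0$ in all the copies of $Q$. Each half is a subset of a countable product of cones over $K$. It is a retract of this product: if $h_j = 1 - \abs{s_j}$ is the height in the $j$th cone, replace $h_j$ by
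\[
\max\Bigl(0, \ h_j - 2^j \sup_{l \neq j} 2^{-l}h_l\Bigr).
\]
So both halves are absolute retracts.

We next embed $\mf{E}$ in $\mc{S}$. Number the copies of $Q$ by the integers $j \geq j_1$, where $j_1 \geq j_0$. On the $j$th copy, define
\[
\iota(y,s) =
\begin{cases}
F\bigl(\abs{s} L_b + (1 - \abs{s}) L_{x(j,y)}\bigr), & s \leq 0, \\
F\bigl(\abs{s} L_b + (1 - \abs{s}) L_{x(j,y)} + 2\pi\bigr), & s \geq 0.
\end{cases}
\]
By (a), the formulas agree at $s = 0$, and give the single point $F(\gamma_b^\pm)$ at $s = \pm 1$. Since $\Phi_j$ shrinks to $b$, the map $\iota : \mf{E} \to \mc{S}$ is continuous. For large $j_1$, the paths in the two lines lie in $U^-$ and $U^+$ respectively, and $\iota(\mf{E})$ misses $\mc{R}$.

Just to the left of $t = 0$, the function $L_{x(j,y)}$ vanishes and $L_b$ does not. So the function $\abs{s}L_b + (1 - \abs{s})L_{x(j,y)}$ determines $\abs{s}$. If $\abs{s} < 1$, it then determines $j$ and $y$. By (d), $\iota$ is injective on each half.

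If $0 < \abs{s} < 1$, this function has infinitely many jumps and differs from $L_b$. Hence it is not of the form $L_x$ with $x \in \Phi$. By (d) again,
\begin{equation}
\label{Eq:Equator}
\iota^{-1}(N) = \mf{E}^- \cap \mf{E}^+.
\end{equation}
Together with (b), this shows that $\iota$ is injective, and therefore an embedding.

Finally we construct $g : \mc{S} \to \mf{E}$ with $g \circ \iota = \mathrm{id}$. Put $g = \iota^{-1}$ on $\iota(\mf{E})$, and $g = *$ on $\mc{R}$. By (d), the set $N$ is homeomorphic to $\Phi$. On the part corresponding to $\Phi_j$, $j_1 \leq j < \infty$, let $g$ be the map \eqref{Eq:Projection} to $K \times \set{0}$ in the $j$th copy of $Q$. On the rest of $N$, put $g = *$.

These definitions are consistent, and give a continuous map on the closed set $\iota(\mf{E}) \cup \mc{R} \cup N$. By (b) and \eqref{Eq:Equator}, the part of this set lying in $F(U^\pm)$ is mapped into $\mf{E}^\pm$. So $g$ extends to maps $F(U^\pm) \to \mf{E}^\pm$. By (b), the domains of these two extensions meet only in $N$, where $g$ was already defined. We obtain a continuous map on all of $\mc{S}$, and $\iota \circ g$ is the required retraction.
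\end{proof}

For the corollary, we use a classical result about the earring of two-dimensional spheres.

\begin{Thm*}[Barratt and Milnor \cite{BM}]
Let $Y$ be a union of countably infinitely many $2$-spheres which meet in a single common point, and whose diameters tend to zero. Then the singular homology group $H_q(Y;\mf{Q})$ is uncountable for every $q \geq 2$.
\end{Thm*}

\begin{proof}[Proof of Corollary~\ref{Cor:Homology}]
Let $K$ be a circle. Then $Q$ is a $2$-sphere with two points identified, which is homotopy equivalent to $S^1 \vee S^2$ as a pointed space. Pointed maps and pointed homotopies act on earrings coordinate by coordinate. Hence the homology of $Y$ is a direct summand of that of $\mf{E}(K)$, and therefore of that of $\mc{S}$. This settles the degrees $q \geq 2$.

In the same way, the homology of the Hawaiian earring is a direct summand of that of $\mc{S}$. The winding numbers around its circles map its first integral homology group onto $\mf{Z}^{\mf{N}}$. This settles $q = 1$.

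A compact locally contractible subset of a Euclidean space has finitely generated homology \cite[Corollary A.8]{Hatcher}. So does a compact space homotopy equivalent to a CW complex, because its identity map factors, up to homotopy, through a finite subcomplex.
\end{proof}

The holes can already be seen in the finite sets of products.

\begin{Cor}
Let $A, B$ be given by Theorem~\ref{Thm:Main} with $K$ a point. Suppose that $\eps_n \to 0$ and $n\eps_n \to \infty$. Then the first Betti number of the open $\eps_n$-neighborhood of $\mc{S}_n(A,B)$ tends to infinity.
\end{Cor}

\begin{proof}
Every path is within area $O(1/n)$ of a lattice path with $2n$ steps. By the Lipschitz estimate in Section 3 of \cite{AP}, the neighborhood in question contains $\mc{S}$ for large $n$.

Fix $k$. The set $\mc{S}$ retracts onto a wedge of $k$ circles. Since this wedge is a finite complex, the retraction extends to an open set containing $\mc{S}$. For large $n$, that open set contains the $\eps_n$-neighborhood of $\mc{S}_n(A,B)$, whose first Betti number is therefore at least $k$.
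\end{proof}

\begin{Remark}
The set $\mc{S}$ is always locally connected, since it is a continuous image of the compact convex set $\mc{L} \subset L^1[-\pi,\pi]$. So connectedness can be strengthened to local connectedness, while by Corollary~\ref{Cor:Homology} it cannot be strengthened to local contractibility.

The same sets occur for real matrices, by regarding $\mf{C}^d$ as $\mf{R}^{2d}$, and for more than two matrices, by adjoining zero matrices. We have not tried to keep the size small, and the construction says nothing about Hermitian or skew-Hermitian pairs.
\end{Remark}

\end{document}
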